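\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust,compress]{cite}

\newcommand{\D}{\mathrm{D}}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\LARGE \bf On the Contraction of Excitable Systems under Sparse Inputs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Cecconi, Bin, Marconi, and Sepulchre. It concerns a continuously differentiable conductance-based neuron whose rest state is locally exponentially stable and attracts the physiological region. Such a neuron is incrementally exponentially stable on that region, without input and under impulse trains with a large enough average dwell time. The proof uses one flow map and the Euclidean norm, and constructs no Lyapunov function or contraction metric. It also gives the least overshoot constant of the unforced flow for every rate below the local rate of decay.
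\end{abstract}

\section{Introduction}
A neuron that receives the same fluctuating stimulus in repeated trials can fire at nearly the same times in each of them \cite{mainen}. Contraction, the exponential forgetting of initial conditions \cite{lohmiller}, is one explanation. Cecconi, Bin, Marconi, and Sepulchre \cite{source} established it for conductance-based models driven through an impulsive synapse, assuming that the rest state is locally exponentially stable and attracts all physiological states. Their result has two parts. The unforced flow multiplies distances by at most $ke^{-\lambda t}$, for some $k>1$ and $\lambda>0$. Impulse trains with average dwell time above $(\ln k)/\lambda$ then preserve exponential convergence. This note gives a simpler proof of that result, with the same hypotheses and the same threshold.

The work lies in the first part, which passes from convergence toward one point to an estimate between any two trajectories. The usual route is through a metric. In \cite{source}, a matrix Lyapunov inequality supplies a quadratic metric near rest, a criterion from \cite{pavlov} gives contraction in that metric, and the estimate is converted to the Euclidean norm and joined to a bound on the transient. Converse theorems provide a contraction metric on the whole basin of attraction, by solving a matrix differential equation \cite{giesl,ghm} or by appealing to a $C^1$ linearization of the flow on the basin \cite{forni}. A related route studies the linearization along solutions \cite{andrieu}, for instance as a vanishing perturbation of a stable linear system \cite{harting}.

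We keep the Euclidean distance and compare its values at times $T$ apart. For large $T$, the inequality that defines local exponential stability shows that the time-$T$ map has a small derivative at rest. This map therefore contracts a ball into itself, and by compactness all trajectories are in that ball after a common time. From then on, the exponentially weighted distance between two trajectories cannot increase over a step of length $T$. It thus attains its maximum on a fixed bounded time interval, and the estimate follows.

The ingredients are classical. Asking for decrease only at sampled times is an idea from Lyapunov theory \cite{aeyels}. The local step is the Ostrowski-type argument for fixed points of maps, see \cite{hefti}. The compactness step is the usual one behind uniform attraction \cite{bhatia} and Fenichel's uniformity lemma \cite{fenichel}. The division into a transient and a local phase also appears in \cite{source}, and we handle the impulses by the same count as \cite{source}, which goes back to \cite{hespanha}. Our contribution is to combine these steps into a proof that invokes no theorem of stability or contraction theory.

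\section{Modeling the Neuron and Its Synapse}
The model of \cite{source} has state $z=(s,x,v)\in\mathbb R\times\mathbb R^m\times\mathbb R$, made of a synaptic activation, $m$ gating variables, and the membrane voltage. Its equations are
\begin{equation}\label{eq.model}
\begin{aligned}
\dot s&=-\alpha s+\beta(1-s)u,\\
\tau_j(v)\dot x_j&=\mu_j(v)-x_j,\qquad j=1,\dots,m,\\
C\dot v&=\bar g_{\rm leak}(E_{\rm leak}-v)+\bar g_s s\,(E_s-v)\\
&\quad+\sum_{i=1}^n\bar g_i\,p_i(x)(E_i-v).
\end{aligned}
\end{equation}
The constants $\alpha$, $\beta$, $C$, the conductances $\bar g$, and the functions $\tau_j$ are positive. Each $\mu_j$ takes values in $[0,1]$, and each $p_i$ is nonnegative on $[0,1]^m$. The choice $p_1=x_1^3x_2$, $p_2=x_3^4$ gives the Hodgkin--Huxley currents \cite{hh}.

Let $E_{\min}$ and $E_{\max}$ be the least and the greatest of $E_{\rm leak},E_s,E_1,\dots,E_n$. The physiological region is the box
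\[
\cZ:=[0,1]\times[0,1]^m\times[E_{\min},E_{\max}].
\]
If $E_{\min}=E_{\max}$, the voltage is constant and we drop that coordinate. Thus $\cZ$ is a compact box with nonempty interior in $\mathbb R^d$, where $d\le m+2$. All norms are Euclidean norms or the operator norms they induce. As in the proof of \cite[Thm.~1]{source}, the vector field of \eqref{eq.model} with $u\equiv0$ is taken to be $C^1$ on $\cZ$, that is, on a neighborhood of it. Its flow is denoted by $\varphi_t$.

The input is an impulse train $u=\sum_\ell\delta(t-t_\ell)$, where $\{t_\ell\}$ is a locally finite subset of $[0,\infty)$. We write $N(t_2,t_1)$ for the number of impulses in a time interval $(t_1,t_2]$. With the convention of \cite{source}, a solution follows $\varphi$ between impulses, and at each impulse it jumps by the map
\begin{equation}\label{eq.jump}
J(s,x,v):=\big(1-e^{-\beta}(1-s),\,x,\,v\big).
\end{equation}
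Solutions are right-continuous. Since $e^{-\beta}<1$, the map $J$ does not increase distances.

\begin{lemma}\label{lem.inv}
The map $J$ and the maps $\varphi_t$, $t\ge0$, are defined on $\cZ$ and send $\cZ$ into itself.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

This is \cite[Lemma~1]{source}, which we reprove to keep the note self-contained. The remaining hypothesis is the following.

\begin{assumption}\label{ass.rest}
There is an equilibrium $z^*\in\cZ$ such that $\varphi_t(z)\to z^*$ as $t\to\infty$ for every $z\in\cZ$. Moreover, there are $c,a>0$ such that, for all $z\in\cZ$ close enough to $z^*$,
\begin{equation}\label{eq.les}
\|\varphi_t(z)-z^*\|\le c\,e^{-at}\|z-z^*\|,\qquad\forall t\ge0.
\end{equation}
\end{assumption}

This is implied by \cite[Assumption~1]{source}. It puts no condition on solutions outside $\cZ$, and it does not ask the attraction to be uniform.

\section{Contraction Properties of the Model}
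We state the unforced result first, and then its consequence for impulse trains.

\begin{definition}[Incremental Exponential Stability]
For a fixed input, system \eqref{eq.model} is incrementally exponentially stable (IES) on $\cZ$, with overshoot $k\ge1$ and rate $\lambda>0$, if the distance between any two solutions starting in $\cZ$ is at most $ke^{-\lambda t}$ times their initial distance, for all $t\ge0$. For $u\equiv0$, this reads
\begin{equation}\label{eq.ies}
\|\varphi_t(z_1)-\varphi_t(z_2)\|\le ke^{-\lambda t}\|z_1-z_2\|
\end{equation}
for all $z_1,z_2\in\cZ$ and $t\ge0$.
\end{definition}

\begin{theorem}\label{thm.free}
Under Assumption~\ref{ass.rest}, system \eqref{eq.model} with $u\equiv0$ is IES on $\cZ$. More precisely, for every $\lambda\in(0,a)$ there is a finite $H>0$ such that \eqref{eq.ies} holds with $k$ equal to
\begin{equation}\label{eq.k}
k_\lambda:=\max_{0\le t\le H,\ z\in\cZ}e^{\lambda t}\,\|\D\varphi_t(z)\|.
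\end{equation}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Theorem~\ref{thm.free} contains \cite[Thm.~1]{source}. Setting $z_2=z^*$ in \eqref{eq.ies} shows that $z^*$ is exponentially stable on all of $\cZ$, so this fact, proved separately in \cite[Lemma~2]{source}, needs no argument of its own. The next statement holds for every pair $(k,\lambda)$ satisfying \eqref{eq.ies}, however it was obtained.

\begin{theorem}[IES under average dwell time]\label{thm.dwell}
Under Assumption~\ref{ass.rest}, there exist $k>1$ and $\lambda>0$ satisfying \eqref{eq.ies}. Fix any such pair. The difference $\Delta$ of two solutions in $\cZ$ driven by the same impulse train obeys
\begin{equation}\label{eq.count}
\|\Delta(t_2)\|\le k^{N(t_2,t_1)+1}e^{-\lambda(t_2-t_1)}\|\Delta(t_1)\|
\end{equation}
for all times $t_2\ge t_1\ge0$. If, for some $N_0\ge0$ and $\tau_a>0$,
\begin{equation}\label{eq.adt}
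N(t_2,t_1)\le N_0+\frac{t_2-t_1}{\tau_a},\qquad\forall t_2\ge t_1\ge0,
\end{equation}
and if $\lambda>(\ln k)/\tau_a$, then the forced system is IES on $\cZ$, uniformly in the initial time, with overshoot $k^{N_0+1}$ and rate $\lambda-(\ln k)/\tau_a$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

This is \cite[Thm.~2]{source}, with the constants found in its proof. The two-time estimate for the unforced flow stated there is \eqref{eq.count} for the empty train.

\begin{corollary}[Periodic impulse trains]\label{cor.per}
With $k$ and $\lambda$ as in Theorem~\ref{thm.dwell}, system \eqref{eq.model} driven by impulses at the multiples of $T_p$ is IES on $\cZ$ if $T_p>(\ln k)/\lambda$.
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\section{Discussion}
\subsection{Metrics vs flow maps}
The proof of the unforced estimate in \cite{source} draws on four results of stability theory. Local exponential stability makes the Jacobian at rest Hurwitz. A Hurwitz matrix satisfies a Lyapunov inequality. That inequality implies contraction in a quadratic metric \cite[Thm.~2.29]{pavlov}. Finally, an asymptotically stable equilibrium attracts compact subsets of its basin uniformly. The proof then compares the balls of two norms and joins the local estimate to a Gr\"onwall bound.

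The first three results, and the change of norm, serve to make a distance decrease at every instant. Estimate \eqref{eq.ies} allows an overshoot, so decrease over steps of a fixed length is enough, and this comes directly from \eqref{eq.les}. The fourth result becomes a short covering argument, which we give in full, because the ball on which the time-$T$ map contracts is also invariant under it. In exchange, we use the differentiability of solutions in their initial conditions. That is a finite-time property of every $C^1$ vector field, and it carries no information about stability.

\subsection{Sufficient vs optimal constants}
The shorter argument loses nothing in the constants. Suppose that \eqref{eq.ies} holds for a pair $(k,\lambda)$ with $\lambda<a$. Differentiating gives $e^{\lambda t}\|\D\varphi_t(z)\|\le k$ in the interior of $\cZ$, and by continuity on all of $\cZ$. Hence $k_\lambda\le k$, and \eqref{eq.k} is the least overshoot for the rate $\lambda$. This concerns the unforced flow only. We do not claim that the dwell-time condition is necessary, and the proof gives no explicit bound on $H$.

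\subsection{Differentiable vs Lipschitz dynamics}
Some use of the derivative at rest is needed in a general argument of this kind. Consider the planar system given in polar coordinates by $\dot r=-r$, $\dot\theta=2\sin\theta$. Its vector field is positively homogeneous of degree one and smooth away from the origin, hence Lipschitz. The unit disc is forward invariant, and the norm of every solution decays as $e^{-t}$. Along the solution $r=e^{-t}$, $\theta=0$, however, an infinitesimal change of angle grows as $e^{2t}$, so its Euclidean length grows as $e^{t}$ and \eqref{eq.ies} fails. Exponential stability on a compact convex invariant set therefore does not by itself imply IES. For maps, the role of continuity of the derivative at the fixed point is examined in \cite{hefti}.

\section{Conclusions}
For a $C^1$ conductance-based neuron whose rest state is locally exponentially stable and attracts the physiological box, incremental exponential stability follows from the behavior of one flow map on one ball. The argument recovers the unforced and average dwell-time theorems of \cite{source} in full, and it expresses the least unforced overshoot as a maximum over a finite horizon. As in \cite{source}, attraction of the whole box is a hypothesis, which must be checked for the parameters at hand.

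\appendix

Besides local existence, uniqueness, and continuation of solutions, we use two textbook facts. The flow $(t,z)\mapsto\varphi_t(z)$ of a $C^1$ vector field is $C^1$ on its open domain of definition \cite[Ch.~V]{hartman}. A $C^1$ map whose derivative has norm at most $L$ on a convex set is $L$-Lipschitz on that set (the mean value inequality).

\begin{proof}[Proof of Lemma~\ref{lem.inv}]
The inclusion $J(\cZ)\subseteq\cZ$ is read off from \eqref{eq.jump}. A differentiable scalar function cannot leave a closed interval if its derivative is nonpositive whenever it is above the interval and nonnegative whenever it is below. Along an unforced solution starting in $\cZ$, this applies to $s$ and to each $x_j$, with the interval $[0,1]$. All conductances in \eqref{eq.model} are then nonnegative, so it also applies to $v$, with the interval $[E_{\min},E_{\max}]$. The solution stays in the compact set $\cZ$, and hence exists for all $t\ge0$.
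\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.free}]
Choose $T>0$ with $\sqrt d\,c\,e^{-aT}<e^{-\lambda T}$. Each column of $\D\varphi_T(z^*)$ is a limit of difference quotients taken within the box $\cZ$, so by \eqref{eq.les} its norm is at most $ce^{-aT}$. Hence $\|\D\varphi_T(z^*)\|<e^{-\lambda T}$. By continuity, this bound holds on the convex set $B:=\{z\in\cZ:\|z-z^*\|<\rho\}$ for some $\rho>0$, and so
\begin{equation}\label{eq.step}
\|\varphi_T(y)-\varphi_T(y')\|\le e^{-\lambda T}\|y-y'\|,\quad\forall y,y'\in B.
\end{equation}

Taking $y'=z^*$ gives $\varphi_T(B)\subseteq B$. The sets $\{z\in\cZ:\varphi_{jT}(z)\in B\}$, $j\in\mathbb N$, therefore increase with $j$. They are open in $\cZ$, and they cover $\cZ$ because every trajectory tends to $z^*$. By compactness one of them, of index $h$ say, equals $\cZ$. Thus
\[
\varphi_t(\cZ)=\varphi_{hT}\big(\varphi_{t-hT}(\cZ)\big)\subseteq B,\qquad\forall t\ge hT.
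\]

Given $z_1,z_2\in\cZ$, put $w(t):=e^{\lambda t}\|\varphi_t(z_1)-\varphi_t(z_2)\|$. By \eqref{eq.step}, $w(t+T)\le w(t)$ for all $t\ge hT$. With $H:=(h+1)T$, it follows that
\[
\sup_{t\ge0}w(t)=\max_{0\le t\le H}w(t)\le k_\lambda\|z_1-z_2\|,
\]
where the last step is the mean value inequality on $\cZ$. The constant $k_\lambda$ in \eqref{eq.k} is finite by continuity, and it is at least $1$ because $\D\varphi_0=I$. This is \eqref{eq.ies}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.dwell}]
Theorem~\ref{thm.free} supplies a pair $(k,\lambda)$, and $k$ can always be enlarged. Let $N:=N(t_2,t_1)$. The map that carries the state at time $t_1$ to the state at time $t_2$ is a composition of $N$ copies of $J$ and $N+1$ flow maps, whose nonnegative durations add up to $t_2-t_1$. All of these send $\cZ$ into itself, so multiplying their Lipschitz constants gives \eqref{eq.count}. Under \eqref{eq.adt},
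\[
k^{N+1}e^{-\lambda(t_2-t_1)}\le k^{N_0+1}e^{-\left(\lambda-\frac{\ln k}{\tau_a}\right)(t_2-t_1)},
\]
which is the claimed estimate. An impulse at the initial time only adds a copy of $J$, which leaves the bound unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.per}]
Condition \eqref{eq.adt} holds with $N_0=1$ and $\tau_a=T_p$.
\end{proof}

\end{document}
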